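# The Price of Temporal Locality in Informational Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can be taught to explore by rewarding what it learns about the hidden state. When that state changes over time, the natural reward credits each observation for what it reveals about every state of the episode. The PROBE algorithm derives this reward and then keeps only the term for the current state. We ask how much this simplification, called temporal locality, can lose.

Suppose that decoders are exact and that actions alone cannot shift the distribution of the hidden state. Suppose also that transitions contract relative entropy by a factor $\eta$ in both directions of time, and that nonzero transition probabilities are at least $1/N$. We prove that the worst-case ratio of the full reward to the local one is

$$(1+o(1))\,\frac{\ln\ln N}{\ln(1/\eta)}\qquad (N\to\infty).$$

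The upper bound holds for every horizon, sensor and adaptive policy, and for any number of hidden components. Hypercontractivity gives only order $\ln N$. The double logarithm is due entirely to adaptivity, since it disappears for sensors fixed in advance. We also show that no finite ratio need survive an information bottleneck.

## 1. Introduction

Many tasks require an agent to keep track of something that changes while it acts. A driver may need to know where a road crew is working, and the crew may move on any day. Xie et al. (2024) encourage such information gathering with the objective $\sum_t I(z_t;h_T)$, which adds up what the final history $h_T$ reveals about each hidden state $z_t$. To avoid training a decoder for every time step, their algorithm PROBE pays each observation only for what it reveals about the current state. They support this step, *temporal locality*, with an informal argument.

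To see what could be lost, suppose that the crew moves about once a week. One sighting then says something about a week of positions, so we might expect the full reward to be about seven times the local one. An adaptive driver can do better. She can hear which district the crew is in, wait several weeks, and drive through that district. If she finds the crew there, it has probably never moved, and one sighting reveals the whole period. The local reward pays for that sighting once, while the full reward pays for it every day.

More generally, an agent can choose to learn about states that have lasted unusually long. Conditioned on its observations, the hidden process may mix very slowly or not at all. It is therefore unclear whether the mixing of the environment limits the loss.

Our main contribution is a sharp answer. The price of temporal locality is at most the entropy decay time of the hidden process multiplied by a double logarithm, and the driver's strategy attains this bound, including the leading constant. The same factor is the worst-case approximation ratio when the local objective is optimized in place of the full one. The proof also gives a one-step passage from entropy contraction to hypercontractivity, of the kind asked for by Salez (2026).

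## 2. Related Work

Belief-dependent rewards are well established in POMDPs (Araya-López et al., 2010). DREAM (Liu et al., 2021) rewards information about a task that is fixed within an episode, so the question of locality first arises in its extension PROBE. The total local reward is a form of directed information (Massey, 1990). Its split into stored and dissipated information, which we use, appears in the work of Mitter & Newton (2005). We know of no earlier bound stated for the ratio studied here, but two existing methods apply to it.

The first bounds the contraction of the chain after the worst possible conditioning. This is the approach behind forgetting estimates for smoothers (Cappé et al., 2005) and interactive strong data-processing inequalities (Liu et al., 2017; Hadar et al., 2019). For a crew with $n$ possible sites, conditioning on two sites makes the contraction coefficient $1-O(1/n)$. The resulting bound has order $n$.

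The second is hypercontractivity in its entropy form (Ahlswede & Gács, 1976; Carlen & Cordero-Erausquin, 2009; Nair, 2014). It treats the history as an arbitrary statistic of the hidden path and gives bounds at the scale of the log-Sobolev time. For reversible chains, Salez et al. (2022) bound that time by $20\ln N$ times the modified log-Sobolev time. Section 6.3 shows that a logarithm is unavoidable for arbitrary statistics. We reduce it to $\ln\ln N$ by using the order in which observations are made. A double logarithm also occurs in entropy bounds on mixing times (Bobkov & Tetali, 2006), but those bounds grow with the number of hidden components, and ours does not.

## 3. Preliminaries and Problem Setup

All sets are finite. The hidden state starts at $z_1\sim\mu_1$ and moves according to $z_{t+1}\sim P_{a_t}(z_t,\cdot)$. The history is $h_t=(o_1,a_1,\dots,o_t)$, with $h_0$ and $a_0$ empty, and the policy draws $a_t\sim\pi(\cdot\mid h_t)$. Observations come from an arbitrary *sensor*

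$$o_t\sim f_t(\cdot\mid z_t,h_{t-1},a_{t-1}).$$

Thus $z_t$ contains everything hidden that the sensor reads. A reward that reveals information about $z_t$ is counted, together with the action that produced it, as part of $o_t$.

### 3.1. PROBE: The Full and Local Bonuses

Up to a shift of the time index, Equation (2) of Xie et al. (2024) is the bonus

$$r_t=\sum_{t'=1}^T\ln\frac{q(z_{t'}\mid h_t)}{q(z_{t'}\mid h_{t-1})}.$$

Temporal locality keeps the term $t'=t$. To isolate this step from the other approximations in PROBE, we take $z_t$ to be the hidden state itself and $q$ to be the exact posterior. Keeping the terms $t'=t$, the terms $t'\le t$, or all terms gives the expected totals

$$\mathrm{Loc}=\sum_t I(z_t;h_t\mid h_{t-1}),\qquad \mathrm{Past}=\sum_t I(z_t;h_T\mid h_{t-1}),\qquad \mathrm{Full}=\sum_t I(z_t;h_T).$$

The chain rule gives $\mathrm{Loc}\le\mathrm{Past}\le\mathrm{Full}$. We seek inequalities in the other direction.

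### 3.2. Steering

Let $\mu_{t+1}=\mu_tP_{a_t}$ be the prediction made from the actions alone. We call the POMDP *unsteerable* if $\mu_t$ does not depend on the actions. This holds when the hidden state evolves on its own. It also holds when every $P_a$ preserves $\mu_1$.

## 4. Exploration That Pays in Hindsight

We first make the driver's strategy precise. The *refresh chain* on $n$ states keeps its state with probability $\eta\in(0,1)$ and otherwise redraws it uniformly. It starts from the uniform distribution.

**Algorithm 1** Fingerprint and confirm

1. Split the states into $C$ districts of nearly equal size.
2. At time $1$, observe the district of $z_1$.
3. Observe nothing until time $T=w+1$.
4. Inspect that district: observe $z_T$ if it lies there, and $\bot$ otherwise.

The district serves as a fingerprint, as in randomized equality testing. Reading it earns a local reward of about $\ln C$. The inspection earns about $\eta^w\ln n$, and the full bonus pays this amount $w+1$ times. The agent can therefore lengthen its wait until $\eta^w\ln n$ approaches $\ln C$.

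**Proposition 4.1.** *If $\ln\ln n\ge2$, then some sensor and policy on the refresh chain satisfy*

$$\frac{\mathrm{Full}}{\mathrm{Loc}}\ \ge\ \frac{\ln\ln n-2\ln\ln\ln n-2}{\ln(1/\eta)}.$$

The proof is in Appendix A.1. We next show that no strategy improves on the leading term.

## 5. Theoretical Analysis of Temporal Locality

**Notation.** For a distribution $\mu$ and a kernel $P$, the *reverse channel* is $P^*(y,x)=\mu(x)P(x,y)/(\mu P)(y)$. The pair $(\mu,P)$ is *$\eta$-contracting* if, for all $\nu\ll\mu$ and $\nu'\ll\mu P$,

$$\mathrm{KL}(\nu P\|\mu P)\le\eta\,\mathrm{KL}(\nu\|\mu),\qquad \mathrm{KL}(\nu'P^*\|\mu)\le\eta\,\mathrm{KL}(\nu'\|\mu P).\tag{1}$$

**Main bound.** Fix $\eta\in(0,1)$ and $N\ge2$. Our assumption concerns only the dynamics without observations.

**Assumption 5.1.** Every pair $(\mu_t,P_{a_t})$ that can occur is a tensor product of one or more $\eta$-contracting pairs. In each factor, the nonzero transition probabilities are at least $1/N$.

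The number of factors is unrestricted, and the sensor may read them jointly.

**Theorem 5.2.** *There is a number $\kappa=\kappa(\eta,N)$ such that, under Assumption 5.1, every horizon, sensor and policy satisfy $\mathrm{Past}\le\kappa\,\mathrm{Loc}$. If the POMDP is unsteerable, then also $\mathrm{Full}\le\kappa\,\mathrm{Loc}$. This number satisfies*

$$\kappa\le\frac{2\ln(3+\ln N)+33}{1-\eta}$$

*and, when $\ln\ln N\ge2$,*

$$\kappa\le\frac{\ln\ln N}{\ln(1/\eta)}+O\!\left(\frac{\ln\ln\ln N}{1-\eta}\right).\tag{2}$$

*Conversely, if $N$ exceeds both $(1-\eta)^{-2}$ and an absolute constant, then $\mathrm{Full}/\mathrm{Loc}$ attains (2), up to its error term, on a refresh chain. The implied constants are absolute.*

**Optimizing the local bonus.** Write $\mathrm{Ret}(\pi)$ for the expected task return.

**Corollary 5.3.** *In an unsteerable POMDP satisfying Assumption 5.1, let $\hat\pi$ maximize $\mathrm{Ret}+\alpha\,\mathrm{Loc}$, where $\alpha>0$. Then every policy $\pi$ satisfies*

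$$\mathrm{Ret}(\hat\pi)+\alpha\,\mathrm{Full}(\hat\pi)\ \ge\ \mathrm{Ret}(\pi)+\frac{\alpha}{\kappa}\,\mathrm{Full}(\pi).$$

*The leading term of (2) cannot be improved in this statement either.*

**The role of adaptivity.** The next result needs no one-step contraction. Let the hidden state be an irreducible aperiodic chain $P$ on at least two states, unaffected by actions and started from its stationary distribution $\mu$. Its *entropy half-life* $\tau$ is the least $j$ for which $(\mu,P^j)$ is $\frac12$-contracting. This is finite because the contraction coefficients in (1) are at most the corresponding Dobrushin coefficients (see Caputo et al., 2024).

Let $\kappa(P)$ be the supremum of $\mathrm{Full}/\mathrm{Loc}$ over horizons, sensors and policies with $\mathrm{Loc}>0$. Let $\kappa_0(P)$ be the supremum over sensors $f_t(\cdot\mid z_t)$ fixed in advance.

**Theorem 5.4.** *Every such chain satisfies*

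$$\frac\tau2\le\kappa_0(P)\le4\tau,\qquad \kappa(P)\le2\tau\left(\log_2\Big(3+\ln\frac1{\min_z\mu(z)}\Big)+23\right).$$

The proofs are in Appendices A–C. The central idea is to give an analyst an extra observation $S$, chosen to expose the part of the present state that remains tied to the past. Given $S$, information contracts backwards in time. The information in $S$ is at most $O(\ln N)$ times what the agent has recently stored or dissipated. Since $S$ is fixed before the future unfolds, it then decays at the ordinary forward rate. Removing the factor $\ln N$ takes $\ln\ln N/\ln(1/\eta)$ steps.

Conditioning until no violation remains is a familiar device, as in correlation rounding (Raghavendra & Tan, 2012) and density-restoring partitions (Göös et al., 2017). Here we combine it with forward decay.

## 6. Examples

### 6.1. A Distinct Time Scale

Consider $n$ roads, each with $n$ possible conditions. At each step, one uniformly chosen road has its condition redrawn. Convexity and Han's inequality give (1) with $\eta=1-1/n$, and we may take $N=n^2$. Each road is itself a refresh chain with this $\eta$. Theorem 5.2 and Proposition 4.1, applied to one road, therefore give

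$$\kappa(P)=(1+o(1))\,n\ln\ln n.$$

The relaxation time of this chain is $n$, while its mixing and log-Sobolev times have order $n\ln n$. The price of locality matches none of these scales.

### 6.2. The Bound Holds Without Forgetting

Now let the state consist of $n=2^j-1$ uniform bits, one of which is chosen at random and redrawn at each step. Assumption 5.1 holds with $\eta=1-1/n$ and $N=2n$. Before time $T$, the sensor reports the $j$-bit Hamming syndrome of the state. At time $T$, it reports the state.

Consecutive syndromes identify every bit flip, but leave each state uniform on a coset of size $2^{n-j}$. The last observation therefore adds $(n-j)\ln2$ nats about *every* earlier state, however old. So Theorem 5.2 holds even when the discarded terms do not decay with the time lag.

### 6.3. Sensitivity Analysis

We now vary the setting. The calculations are in Appendix A.3.

**Source of information.** On the refresh chain with fixed $\eta$, the worst-case value of $\sum_tI(z_t;U)/I(z_{1:T};U)$ depends on how $U$ is produced. For $U=h_T$, this ratio is $\mathrm{Full}/\mathrm{Loc}$.

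| Source of $U$ | Worst-case ratio |
|---|---|
| Sensors fixed in advance | $\Theta(1)$ |
| Adaptive sensing | $\Theta(\ln\ln n)$ |
| Any statistic of the hidden path | $\Theta(\ln n)$ |

**Steering.** An agent that can steer may observe a fair coin and copy it into the next hidden state. This gives $\mathrm{Loc}=0$ and $\mathrm{Full}=\ln2$. The bound on $\mathrm{Full}$ therefore needs a restriction on steering.

**Information bottleneck.** PROBE applies its bonus to a compressed state. For a four-state refresh chain compressed to one bit, the local bonus can vanish while the full bonus is positive. This happens even though the retained bit is itself a Markov chain.

**Squared-error decoders.** PROBE implements its bonus with squared error. Even with lossless one-hot codes, Algorithm 1 then achieves a ratio of at least $\ln(n/4)/(12\ln(1/\eta))$ when $n$ is a large square. The double logarithm thus depends on using the logarithmic loss.

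## 7. Discussion

We determined the worst-case price of temporal locality for exact decoders. With sensors fixed in advance, the price is of the order of the entropy half-life. Choosing where to look can multiply it by a double logarithm, and by no more. This supports the simplification in PROBE when the bonus uses the logarithmic loss and covers everything hidden that the sensor reads.

**Limitations and future work.** Our results compare objectives and give no regret bound for learning them. They do not cover learned encoders or squared-error decoders, and Section 6.3 shows that they cannot do so unchanged. For an individual chain, Theorem 5.4 locates $\kappa(P)$ only within a double logarithm. Determining it within a constant factor remains open.

## Impact Statement

This work is theoretical. Its examples show that a small local bonus on a compressed state does not certify that an agent has learned little about earlier values of that state.

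## A. Environment Details

Throughout the appendices, $\lambda=\ln(1/\eta)$, so that $\lambda\ge1-\eta$. When actions do not affect the hidden state, the chain rule gives

$$\mathrm{Loc}=\sum_tI(z_t;o_t\mid h_{t-1},a_{t-1})=I(z_{1:T};h_T).\tag{3}$$

### A.1. Proof of Proposition 4.1

Put $\ell=\ln\ln n$, $C=\lceil\ln n\rceil$ and $w=\lfloor(\ell-2\ln\ell)/\lambda\rfloor$. If $w=0$, the claimed bound is below $1$ and any informative sensor satisfies it. Otherwise, run Algorithm 1.

No refresh occurs with probability $p=\eta^w$, and $p\ln n\ge\ell^2$. Each district has at most $2n/C$ states, so $\Pr(o_T\ne\bot)\le p+2/C$. Hence

$$\mathrm{Loc}\le H(o_1)+H(o_T)\le\ln C+\ln2+(p+2/C)\ln n\le p\ln n+\ell+4.$$

For every $t$ we have $\Pr(o_T=z_t)\ge p$. Fano's inequality gives $I(z_t;h_T)\ge p\ln n-1$. Therefore

$$\frac{\mathrm{Full}}{\mathrm{Loc}}\ge(w+1)\frac{\ell^2-1}{\ell^2+\ell+4}\ge\frac{\ell-2\ln\ell}{\lambda}\Big(1-\frac2\ell\Big)\ge\frac{\ell-2\ln\ell-2}{\lambda}.\qquad\square$$

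### A.2. Sharpness of Theorem 5.2 and Proof of Corollary 5.3

The refresh chain is reversible, and it is $\eta$-contracting by convexity of relative entropy. With $n=\lfloor(1-\eta)N\rfloor$, it satisfies Assumption 5.1. If $N\ge(1-\eta)^{-2}$, then $n\ge\lfloor\sqrt N\rfloor$, so $\ln\ln n\ge\ln\ln N-1$ for large $N$. Proposition 4.1 now gives the converse in Theorem 5.2.

The inequality in Corollary 5.3 follows from $\mathrm{Full}(\hat\pi)\ge\mathrm{Loc}(\hat\pi)$, the optimality of $\hat\pi$, and $\mathrm{Loc}(\pi)\ge\mathrm{Full}(\pi)/\kappa$.

For its sharpness, set the task reward to zero. Add to the refresh chain many independent fair bits, all redrawn at every step. After a blank first observation, the first action selects one of two sensing programs, and later actions have no effect.

- Program A runs Algorithm 1.
- Program B reveals the added bits once, with a probability chosen so that $\mathrm{Loc}_B=(1+\varepsilon)\mathrm{Loc}_A$.

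Both totals are linear in the probability of selecting A, so $\hat\pi$ selects B. The added bits are independent across time, which gives $\mathrm{Full}(\hat\pi)=(1+\varepsilon)\mathrm{Loc}_A$. Program A earns $\mathrm{Full}_A$, and the claim follows from Proposition 4.1 as $\varepsilon\to0$. $\square$

### A.3. Calculations for Section 6.3

**Statistics of the path.** The first two rows of the table follow from Theorem 5.4 and Proposition 4.1. The upper bound in the third row is proved in Remark B.3.

For its lower bound, let $U=z_1$ if $z_1=\dots=z_T$, and $U=\bot$ otherwise. This event has probability $p\ge\eta^T$ and, by symmetry, is independent of each $z_t$. Thus $I(z_t;U)=p\ln n$, while $H(U)\le p(\ln n+T\lambda+1)$. The ratio is at least $T\ln n/(\ln n+T\lambda+1)$, which tends to $(\ln n)/\lambda$.

**Bottleneck.** Take the refresh chain on $z=(x,y)\in\{\pm1\}^2$, retain $x$, and let $T=2$. Set $o_1=y_1$. The second sensor reports $o_2=x_2y_2$ with probability $1$ if $y_2\ne o_1$, and with probability $(1-\eta)/(1+\eta)$ if $y_2=o_1$. Otherwise $o_2=0$.

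Given $o_1$, each value of $z_2$ occurs together with a report with probability $(1-\eta)/4$. So $x_2$ is uniform given any report. It is also uniform given $o_1$ and $o_2=0$. Hence $I(x_1;h_1)=I(x_2;h_2)=0$, and the local bonus vanishes. However,

$$\mathbb E[x_1o_1o_2]=\eta\,\frac{1-\eta}{1+\eta}>0,$$

so $I(x_1;h_2)>0$.

**Squared error.** With one-hot codes and optimal decoders, $I(z;W'\mid W)$ is replaced by $V(z\mid W,W')-V(z\mid W)$, where

$$V(z\mid W)=\mathbb E\|\mathrm{law}(z\mid W)\|_2^2-1/n.$$

Take $n=C^2$ and $w=\lfloor\ln(C/2)/\lambda\rfloor\ge1$. Then $p=\eta^w\ge2/C$ and $1/n\le p/4$. The inspection succeeds with probability $p'\le3p/2$. After a failure, $z_T$ is uniform outside the district. The local total is therefore at most

$$V(z_1\mid o_1)+V(z_T\mid h_T)\le1/C+p'+1/n\le9p/4.$$

Cauchy–Schwarz on the success event gives $V(z_t\mid h_T)\ge p^2/p'-1/n\ge5p/12$ for every $t$. The ratio is at least $(w+1)/6\ge\ln(n/4)/(12\lambda)$.

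## B. Proof of Theorem 5.2

Put $M=2+\ln N$, $B=M+1$ and $\bar\eta=(1+\eta)/2$.

### B.1. Contraction of a Perturbed Reverse Channel

For a law $Q\ll\mu\otimes P$ of a pair $(X,Y)$, define

$$\mathcal C(Q)=\mathbb E_Q\,\mathrm{KL}\big(Q_{X\mid Y}\,\|\,P^*(Y,\cdot)\big)=\mathrm{KL}(Q\|\mu\otimes P)-\mathrm{KL}(Q_Y\|\mu P).$$

**Lemma B.1.** *Let $(\mu,P)$ be $\eta$-contracting.*

*(a) If the nonzero entries of $P$ are at least $1/N$, then*
$$\mathrm{KL}(Q_X\|\mu)\le\bar\eta\,\mathrm{KL}(Q_Y\|\mu P)+B\,\mathcal C(Q).$$

*(b) If all entries of $\mu$ are at least $1/N$, the same inequality holds with $5\eta$ in place of $\bar\eta$.*

*Proof.* Let $q=Q_Y/(\mu P)$, and define

$$R(x,y)=\mu(x)P(x,y)q(y),\qquad r(x)=\frac{R_X(x)}{\mu(x)}=\sum_yP(x,y)q(y).$$

Then $R_X=Q_YP^*$ and $\mathrm{KL}(Q\|R)=\mathcal C(Q)$. Data processing gives

$$\mathrm{KL}(Q_X\|\mu)=\mathrm{KL}(Q_X\|R_X)+\mathbb E_Q\ln r(X)\le\mathcal C(Q)+\mathbb E_Q\ln r(X).\tag{4}$$

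For any function $\xi$ on the support of $R$, the Donsker–Varadhan inequality and $\ln s\le s-1$ give

$$\mathbb E_Q\xi\le M\,\mathcal C(Q)+M\,\mathbb E_R[e^{\xi/M}-1].\tag{5}$$

(a) Take $\xi=\ln(r(X)/q(Y))$. Since $r(x)\ge P(x,y)q(y)$, we have $\xi\ge-\ln N$ on the support of $R$. Also $\mathbb E_Re^\xi\le\sum_x\mu(x)r(x)=1$. Finally $\mathbb E_R\xi=-\Delta$, where by (1)

$$\Delta=\mathrm{KL}(Q_Y\|\mu P)-\mathrm{KL}(R_X\|\mu)\ge(1-\eta)\,\mathrm{KL}(Q_Y\|\mu P).$$

Thus $\psi(s)=e^s-1-s$ satisfies $\mathbb E_R\psi(\xi)\le\Delta$.

We claim that $M\psi(s/M)\le\psi(s)/2$ for $s\ge-\ln N$. For $s\ge0$, this follows from the power series and $M\ge2$. For $s=-x<0$, the inequality $e^{-x}\ge(2-x)/(2+x)$ gives

$$M\psi(-x/M)\le\frac{x^2}{2M}\le\frac{x^2}{2(2+x)}\le\frac{\psi(-x)}2.$$

The last term of (5) therefore equals $-\Delta+M\,\mathbb E_R\psi(\xi/M)\le-\Delta/2$. Substituting $\mathbb E_Q\ln r(X)=\mathbb E_Q\xi+\mathrm{KL}(Q_Y\|\mu P)$ in (4) proves (a).

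(b) Take $\xi=\ln r(X)$, and note that $r\le N$. The last term of (5) equals $\mathbb E_\mu\chi(r)$, where

$$\chi(s)=M(s^{1+1/M}-1)-(M+1)(s-1).$$

We have $\chi(1)=\chi'(1)=0$, and $\chi''(s)=(1+1/M)s^{1/M-1}\le5/s$ on $(0,N]$. Hence $\chi(s)\le5(s\ln s-s+1)$ on $[0,N]$. This gives $\mathbb E_\mu\chi(r)\le5\,\mathrm{KL}(R_X\|\mu)\le5\eta\,\mathrm{KL}(Q_Y\|\mu P)$. Now apply (4). $\square$

**Lemma B.2.** *The first inequality in (1) and the conclusion of Lemma B.1(a) pass to tensor products with the same constants.*

*Proof.* This is the standard tensorization argument. The conclusion of Lemma B.1(a) is equivalent to

$$\mathrm{KL}(Q_X\|\mu)+(B-\bar\eta)\,\mathrm{KL}(Q_Y\|\mu P)\le B\,\mathrm{KL}(Q\|\mu\otimes P).\tag{6}$$

Apply (6) in factor $j$ to the law of $(X_j,Y_j)$ given $(X_{<j},Y_{<j})$. Take expectations and sum over $j$. The right sides sum to $B\,\mathrm{KL}(Q\|\mu\otimes P)$. By convexity, dropping $Y_{<j}$ from the conditioning of $X_j$, and $X_{<j}$ from that of $Y_j$, can only decrease the left sides. The chain rule then gives (6) for the product.

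For (1), let $(X,Y)\sim\nu\otimes P$. Expand $\mathrm{KL}(\nu P\|\mu P)$ by the chain rule, and add $X_{<j}$ to the conditioning of $Y_j$. This can only increase each term. The resulting conditional law is $\mathrm{law}(X_j\mid X_{<j})P_j$. Apply (1) in factor $j$ and sum. $\square$

**Remark B.3.** The lemma has two further consequences.

First, let $Q$ be a law on paths of an uncontrolled chain satisfying Assumption 5.1, and let $\mathbb P$ be the law of the chain. The backward chain rule and convexity give

$$\mathrm{KL}(Q_T\|\mu_T)+\sum_{t<T}\mathcal C(Q_{t,t+1})\le\mathrm{KL}(Q\|\mathbb P).$$

Summing Lemma B.1(a) over $t$ yields $(1-\bar\eta)\sum_t\mathrm{KL}(Q_t\|\mu_t)\le B\,\mathrm{KL}(Q\|\mathbb P)$. Averaging over $Q=\mathrm{law}(z_{1:T}\mid U)$ gives $\sum_tI(z_t;U)\le\frac{2B}{1-\eta}I(z_{1:T};U)$ for every $U$.

Second, apply (6) to $Q(x,y)\propto f(x)g(y)\mu(x)P(x,y)$ with $f,g\ge0$. Donsker–Varadhan on each marginal gives

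$$\mathbb E_{\mu\otimes P}[f(X)g(Y)]\le\|f\|_B\,\|g\|_{B/(B-\bar\eta)},$$

that is, $\|P^*\|_{B\to B/\bar\eta}\le1$. Riesz–Thorin interpolation with $\|P^*\|_{1\to1}\le1$ then gives

$$\|P^*\|_{2\to\,2+(1-\eta)/(2+\ln N)}\le1.$$

Salez (2026) proved that hypercontractivity implies entropy contraction, and asked for a one-step converse for sufficiently regular reversible kernels. The last display is such a converse, with the same logarithmic loss as the continuous-time theorem of Salez et al. (2022).

### B.2. The Information Balance

For a random variable $W$ that determines $\mu_t$, put

$$K(z_t\mid W)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(z_t\mid W)\,\|\,\mu_t\big).$$

It satisfies $K(z_t\mid W,W')=K(z_t\mid W)+I(z_t;W'\mid W)$. We use four quantities:

- information stored, $G_t=K(z_t\mid h_t)$;
- information acquired, $d_t=I(z_t;o_t\mid h_{t-1},a_{t-1})$;
- information dissipated, $c_t=G_t-K(z_{t+1}\mid h_t,a_t)$, for $t<T$;
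- information gained in hindsight, $J_t=I(z_t;h_T\mid h_t)$.

Quantities whose index is out of range are zero. Put $D=\sum_td_t$, so that $D\le\mathrm{Loc}$. Since $G_1=d_1$ and $G_{t+1}=G_t-c_t+d_{t+1}$, we have

$$G_T+\sum_tc_t=D.\tag{7}$$

Let $b_t=\mathrm{law}(z_t\mid h_t)$. Let $\beta_t$ and $P_t^*$ be the reverse channels of $(b_t,P_{a_t})$ and $(\mu_t,P_{a_t})$. Expanding $\mathrm{KL}(b_t\otimes P_{a_t}\|\mu_t\otimes P_{a_t})$ in both orders gives

$$c_t=\mathbb E\,\mathrm{KL}\big(\beta_t(z_{t+1},\cdot)\,\|\,P_t^*(z_{t+1},\cdot)\big)\ge0.\tag{8}$$

A *side observation at time $u$* is a finite random variable $S$ drawn from a kernel depending on $(z_u,h_u)$, using fresh randomness. The agent does not see it. It has two properties.

**(S1)** For $v>u$, put $d_v^S=I(z_v;o_v\mid S,h_{v-1},a_{v-1})$. Then

$$I(S;h_v\mid h_{v-1})=d_v-d_v^S.$$

Indeed, $a_{v-1}$ is independent of $S$ given $h_{v-1}$, and $o_v$ is independent of $S$ given $(z_v,h_{v-1},a_{v-1})$. The identity follows by expanding $I(S,z_v;o_v\mid h_{v-1},a_{v-1})$ in both orders.

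**(S2)** For $v<u$, the law of $z_v$ given $(S,h_u,z_{v+1:u})$ is $\beta_v(z_{v+1},\cdot)$. Indeed, given $(h_v,a_v,z_{v+1})$, everything generated later is independent of $z_v$.

### B.3. Bounding the Information Gained in Hindsight

**Lemma B.4.** *Let $\theta\in(0,1)$ and $\Gamma\ge1$, and let $k,m$ be positive integers. Suppose that the following hold.*

*(i) $\sum_tG_t\le\Gamma D$.*

*(ii) For every side observation $S$ at a time $u\le T-k$,*
$$K(z_{u+k}\mid S,h_{u+k})\le\frac\theta B\,K(z_u\mid S,h_u)+\sum_{u<v\le u+k}d_v^S.$$

*(iii) For every side observation $S$ at a time $u>m$,*
$$K(z_{u-m}\mid S,h_u)\le\frac\theta2\,K(z_u\mid S,h_u)+B\sum_{u-m\le v<u}c_v.$$

*Then $\mathrm{Past}\le\kappa\,\mathrm{Loc}$, and in the unsteerable case $\mathrm{Full}\le\kappa\,\mathrm{Loc}$, with*

$$\kappa=\frac{k+3m+3\Gamma}{1-\theta}.$$

*Proof.* **Step 1: what the future reveals about a side observation.** We claim that every side observation $S$ at time $u$ satisfies

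$$I(S;h_T\mid h_u)\le\sum_{u<v\le u+k}d_v+\frac\theta B\,K(z_u\mid S,h_u).\tag{9}$$

If $u+k\ge T$, this follows from (S1). Otherwise put $e=u+k$. By (S1),

$$I(S;h_e\mid h_u)=\sum_{u<v\le e}(d_v-d_v^S).$$

Since $S$ and $h_T$ are independent given $(z_e,h_e)$,

$$I(S;h_T\mid h_e)\le I(S;z_e\mid h_e)\le K(z_e\mid S,h_e).$$

Add the two displays and apply (ii). The terms $d_v^S$ cancel, which proves (9).

**Step 2: choosing the side observation.** Fix $t$ with $u=t+m\le T$. For side observations at time $u$, define

$$\Phi(S)=I(S;z_t\mid h_u)-\theta\,I(S;z_u\mid h_u).$$

This is at most $H(z_t)$ and vanishes for constant $S$. Given $\varepsilon>0$, choose $S$ with $\Phi(S)\ge\max\{0,\sup\Phi-\varepsilon\}$.

Let $S'$ be a fresh draw from $\mathrm{law}(h_T\mid z_u,h_u)$. Then $(S,S')$ is a side observation at time $u$. The variables $z_t$, $S$ and $h_T$ are mutually independent given $(z_u,h_u)$. Hence $(z_t,z_u,h_u,S,S')$ has the same law as $(z_t,z_u,h_u,S,h_T)$. The inequality $\Phi(S,S')-\Phi(S)\le\varepsilon$ therefore gives

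$$I(z_t;h_T\mid S,h_u)\le\theta\,I(z_u;h_T\mid S,h_u)+\varepsilon\le\theta J_u+\varepsilon.\tag{10}$$

The last step uses $I(z_u;h_T\mid S,h_u)\le I(z_u,S;h_T\mid h_u)=J_u$.

**Step 3: the size of the chosen observation.** Put $g=K(z_u\mid S,h_u)=G_u+I(S;z_u\mid h_u)$. By $\Phi(S)\ge0$ and (iii),

$$\theta(g-G_u)\le I(S;z_t\mid h_u)\le K(z_t\mid S,h_u)\le\frac\theta2g+B\sum_{t\le v<u}c_v.$$

Rearranging and using $\theta\le B$ gives

$$\frac\theta B\,g\le2G_u+2\sum_{t\le v<u}c_v.\tag{11}$$

**Step 4: summation.** For $v>t$, data processing gives $I(z_t;h_v\mid h_{v-1})\le d_v$. Consequently,

$$J_t\le\sum_{t<v\le u}d_v+I(z_t;h_T\mid h_u)\le\sum_{t<v\le u}d_v+I(S;h_T\mid h_u)+I(z_t;h_T\mid S,h_u).$$

Insert (9), (10) and (11), and let $\varepsilon\to0$:

$$J_t\le\theta J_{t+m}+\sum_{t<v\le t+m+k}d_v+2G_{t+m}+2\sum_{t\le v<t+m}c_v.$$

This also holds when $t+m>T$, because then $J_t\le\sum_{t<v\le T}d_v$. Summing over $t$ and using (7) and (i), we obtain

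$$(1-\theta)\sum_tJ_t\le(k+3m+2\Gamma)D.$$

The first conclusion follows from $\mathrm{Past}=\mathrm{Loc}+\sum_tJ_t$, since $D\le\mathrm{Loc}$ and $\Gamma\ge1$. In the unsteerable case, $\mu_t$ is deterministic, so $I(z_t;h_t)\le G_t$. Hence $\mathrm{Full}\le\sum_tG_t+\sum_tJ_t$, and (i) gives the second conclusion. $\square$

### B.4. Completing the Proof

Under Assumption 5.1, we verify the hypotheses of Lemma B.4 with

$$\Gamma=\frac1{1-\eta},\qquad k=\left\lceil\frac{\ln(B/\theta)}\lambda\right\rceil,\qquad m=\left\lceil\frac{2\ln(2/\theta)}{1-\eta}\right\rceil.$$

By Lemma B.2, we may apply forward contraction and Lemma B.1(a) to the whole hidden state.

(i) Forward contraction gives $c_t\ge(1-\eta)G_t$ for $t<T$. Now use (7).

(ii) For $v\ge u$, the action $a_v$ is independent of $(S,z_v)$ given $h_v$. Forward contraction therefore gives

$$K(z_{v+1}\mid S,h_{v+1})=K(z_{v+1}\mid S,h_v,a_v)+d_{v+1}^S\le\eta\,K(z_v\mid S,h_v)+d_{v+1}^S.$$

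Iterate $k$ times and use $\eta^k\le\theta/B$.

(iii) For $v<u$, apply Lemma B.1(a) to the law $Q$ of $(z_v,z_{v+1})$ given $(S,h_u)$. By (S2) and (8), $\mathbb E\,\mathcal C(Q)=c_v$. Hence

$$K(z_v\mid S,h_u)\le\bar\eta\,K(z_{v+1}\mid S,h_u)+Bc_v.$$

Iterate $m$ times and use $\bar\eta^m\le e^{-m(1-\eta)/2}\le\theta/2$.

Let $\kappa(\eta,N)$ be the infimum over $\theta$ of the resulting bounds. Taking $\theta=1/2$ gives

$$\kappa\le\frac{2\,(\ln B+\ln2+6\ln4+7)}{1-\eta}\le\frac{2\ln B+33}{1-\eta}.$$

If $\ell=\ln\ln N\ge2$, take $\theta=1/\ell$. Then $k\le(\ell+\ln2\ell)/\lambda+1$ and $m=O(\ln\ell)/(1-\eta)$. Also $(1-\theta)^{-1}\le1+2/\ell$. Since $\lambda\ge1-\eta$, these estimates give (2). The converse was proved in Appendix A.2. $\square$

## C. Proof of Theorem 5.4

Here $\mu_t=\mu$ for all $t$, and $D=\mathrm{Loc}$ by (3). Put $N=1/\min_z\mu(z)$ and $B=3+\ln N$.

**Adaptive sensing.** We apply Lemma B.4 with

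$$\theta=\tfrac12,\qquad\Gamma=2\tau,\qquad m=5\tau,\qquad k=\tau\lceil\log_2(2B)\rceil.$$

Let $S$ be a side observation at time $u$, and let $e=u+j\tau\le T$. Actions do not affect the chain, so $I(z_e;h_v\mid S,h_{v-1})\le d_v^S$ for $u<v\le e$. Also $K(z_e\mid S,h_u)\le2^{-j}K(z_u\mid S,h_u)$. Therefore

$$K(z_e\mid S,h_e)\le2^{-j}K(z_u\mid S,h_u)+\sum_{u<v\le e}d_v^S,$$

which proves (ii).

Taking $S$ constant and $j=1$ gives $G_t\le\frac12G_{t-\tau}+\sum_{t-\tau<v\le t}d_v$. This also holds for $t\le\tau$, because $G_t\le I(z_{1:t};h_t)=\sum_{v\le t}d_v$. Summing over $t$ proves (i).

For (iii), condition on $(S,h_u)$. By (S2), the sequence $z_u,z_{u-1},\dots,z_{u-m}$ is a Markov chain with kernels $\beta_v$. Compare it with the chain that starts from the same law of $z_u$ and uses $P^*$. By (8), the expected relative entropy between the two is $\sum_{u-m\le v<u}c_v$. Projecting onto $(z_{u-m},z_u)$ shows that this sum bounds $\mathbb E\,\mathcal C(Q)$ for the pair $(\mu,P^m)$, where $Q$ is the conditional law of the two endpoints. This pair is $\frac1{32}$-contracting. Since $5/32\le\theta/2$, Lemma B.1(b) proves (iii).

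Lemma B.4 now gives

$$\kappa(P)\le2\tau\big(\lceil\log_2(2B)\rceil+21\big)\le2\tau(\log_2B+23).$$

**Fixed sensors, upper bound.** The observations up to time $t$ and those after it are independent given $z_t$. Hence

$$I(z_t;o_{1:T})\le I(z_t;o_{1:t})+I(z_t;o_{t:T}).$$

By (i), the first terms sum to at most $2\tau D$. The time-reversed system has the same $\tau$ and, by (3), the same $D$. So the second terms also sum to at most $2\tau D$, and $\kappa_0(P)\le4\tau$.

**Fixed sensors, lower bound.** The pair $(\mu,P^{\tau-1})$ is not $\frac12$-contracting. With fixed sensors, time reversal preserves both $\mathrm{Full}$ and $\mathrm{Loc}$. We may therefore assume that some $\nu$ satisfies

$$\mathrm{KL}(\nu P^{\tau-1}\|\mu)>\tfrac12\,\mathrm{KL}(\nu\|\mu).$$

By data processing, the same inequality holds for every smaller power of $P$.

Take $T=\tau$ and a single binary observation with $\Pr(o_1=1\mid z_1=z)=\varepsilon\nu(z)/\mu(z)$. The outcome $1$ has probability $\varepsilon$ and posterior $\nu$. The other posterior is $\mu+O(\varepsilon)$. Thus

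$$I(z_{1+j};o_1)=\varepsilon\,\mathrm{KL}(\nu P^j\|\mu)+O(\varepsilon^2).$$

Summing over $0\le j<\tau$ and letting $\varepsilon\to0$ gives $\kappa_0(P)\ge\tau/2$. $\square$
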